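\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Why does unbeatable tit-for-tat require a potential?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Duersch, Oechssler, and Schipper proved that, in a symmetric
two-player game with a compact action set and continuous payoffs, tit-for-tat
is essentially unbeatable precisely when the game has an exact potential. We
give a short, self-contained proof. Subtract from the payoff $\pi(x,y)$ the
supremum of the leads that can be built up against a tit-for-tat player who
starts at $y$. If this supremum is finite, a single inequality shows that the
result is symmetric, and hence a potential. The converse follows by adding
the two equations that define a potential and summing over time. The proof
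needs no cycle conditions and no characterization of potential games, and it
works on any action set provided relative payoffs are bounded.

\medskip
\noindent \textbf{JEL-Classifications: } C72, C73.
\end{abstract}

\section{Introduction}

A tit-for-tat player copies his opponent with a delay of one period. He is
therefore entirely predictable, and one might expect a patient opponent to
build up a large lead over him. Duersch, Oechssler, and Schipper (2014),
henceforth DOS, call the rule \emph{essentially unbeatable} if her cumulative
lead can never exceed the largest lead that is possible in one round. Their
main theorem says that, among symmetric two-player games with a compact
action set and continuous payoffs, this property singles out the exact
potential games of Monderer and Shapley (1996).

In this paper we give a simpler proof of their theorem. The idea is that the
opponent's own optimization problem supplies the potential. For an
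illustration, take the prisoners' dilemma whose row player's payoffs are
shown on the left.
\begin{equation*}
\begin{array}{c|cc}
\pi & C & D \\ \hline
C & 3 & 0 \\
D & 5 & 1
\end{array}
\qquad\qquad
\begin{array}{c|cc}
P & C & D \\ \hline
C & -2 & 0 \\
D & 0 & 1
\end{array}
\end{equation*}
If tit-for-tat starts at $C$, the best lead the opponent can reach is $5$. If
it starts at $D$, her best lead is $0$. Subtracting these two numbers from
the respective columns gives the matrix on the right. The subtraction does
not affect the row player's gain from switching rows. Moreover, the new
matrix is symmetric, so it records the column player's gains from switching
as well. It is thus a potential. We shall see that the same subtraction
yields a symmetric function whenever the best leads are finite.

The original proof takes a longer route. For necessity, DOS rule out
profitable cycles, run through a cycle of three actions in both directions,
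and deduce that the relative payoff function has both increasing and
decreasing differences. Both halves of their proof then appeal to a list of
equivalent conditions (their Remark~1), which rests on results of Duersch,
Oechssler, and Schipper (2012), Br\^{a}nzei, Mallozzi, and Tijs (2003), and
Topkis (1998).

The closest later work is Ueda (2022). He quotes the theorem without
reproving it, but his Lemma~2, stated for finite games, shows directly that a
symmetric two-player game has a potential if and only if its relative payoff
has the form $f(x)-f(y)$. The simplest proof we know how to assemble from the
literature combines that lemma with the arguments of DOS. Its necessity part
has four steps: repeat a cycle to show that it cannot be profitable, reverse
it to get an identity in three actions, fix a reference action to solve this
identity for $f$, and turn $f$ into a potential. Here one inequality in two
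actions replaces the first three steps, and the last step is the same as
Ueda's. For sufficiency we keep the telescoping sum of DOS, but obtain $f$ by
a single addition. Ueda's preliminary proof that every potential is symmetric
is not needed.

The tools are classical. Our inequality is the easy half of Bellman's (1957)
principle of optimality. A supremum of sums over finite chains serves as a
potential in Rockafellar (1966) and Rochet (1987), and as the ``available
storage'' in Willems (1972). That payoffs in a potential game differ from the
potential by terms independent of a player's own action is also well known
(see Facchini et al., 1997). What we add is the observation that, against
tit-for-tat, the Bellman inequality is itself the statement that the
candidate potential is symmetric.

Sections~\ref{model} and~\ref{potential} contain the definitions,
Section~\ref{results} contains the complete proof, and
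Section~\ref{discussion} concludes.

\section{Model\label{model}}

A symmetric two-player game $(X,\pi)$ consists of a nonempty action set $X$
and a function $\pi:X\times X\longrightarrow\mathbb{R}$. Playing $x$ against
$y$ pays $\pi(x,y)$, and the associated \emph{relative payoff} is
\begin{equation*}
\Delta(x,y)=\pi(x,y)-\pi(y,x).
\end{equation*}
The game is played in periods $t=0,1,\dots$ by an imitator (``he''), who
chooses $y_t$, and an opponent (``she''), who chooses $x_t$. The following
notions are those of DOS.

\begin{defin}[Tit-for-tat]
Tit-for-tat starts at an arbitrary $y_0\in X$ and sets $y_{t+1}=x_t$ for all
$t\geq 0$.
\end{defin}

\begin{defin}[Imitation]
\label{imitation} An imitation rule starts at an arbitrary $y_0\in X$ and,
for each $t\geq 0$, either copies ($y_{t+1}=x_t$) or stays put
($y_{t+1}=y_t$). Staying put is permitted only if $\Delta(x_t,y_t)\leq 0$.
\end{defin}

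Tit-for-tat is the imitation rule that always copies. We refer to
$\sum_{t=0}^{T}\Delta(x_t,y_t)$ as the opponent's \emph{lead} after period
$T$.

\begin{defin}[Essentially unbeatable]
Suppose that $\Delta$ is bounded. A rule is essentially unbeatable if, for
every initial action $y_0$, every $T\geq 0$, and all $x_0,\dots,x_T\in X$,
\begin{equation}
\sum_{t=0}^{T}\Delta(x_t,y_t)\leq\sup_{x,y}\Delta(x,y).  \label{unbeatable}
\end{equation}
\end{defin}

DOS assume that $X$ is compact and $\pi$ is continuous. In that case $\Delta$
is bounded and the supremum is a maximum, so the definition coincides with
theirs.

\section{Exact potential games\label{potential}}

A potential records, in one function, each player's gain from a unilateral
change of action (Monderer and Shapley, 1996). We use nothing about it beyond
the definition.

\begin{defin}[Exact potential games]
The game $(X,\pi)$ is an exact potential game if some function
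$P:X\times X\longrightarrow\mathbb{R}$ satisfies, for all $x,x',z\in X$,
\begin{align}
\pi(x,z)-\pi(x',z) &= P(x,z)-P(x',z),  \label{P1} \\
\pi(x,z)-\pi(x',z) &= P(z,x)-P(z,x').  \label{P2}
\end{align}
\end{defin}

\section{Results\label{results}}

The following statement contains Theorem~1 of DOS.

\begin{theo}
\label{main} Suppose that the symmetric two-player game $(X,\pi)$ has bounded
relative payoffs, as it does when $X$ is compact and $\pi$ is continuous.
Then essential unbeatability of tit-for-tat is equivalent to the existence of
an exact potential for $(X,\pi)$.
\end{theo}

\noindent \textsc{Proof. } Suppose that tit-for-tat is essentially
unbeatable. Let $V(y)$ be the supremum of the opponent's lead, over all
$T\geq 0$ and all $x_0,\dots,x_T$, when tit-for-tat starts at $y$.
By~(\ref{unbeatable}), $V(y)$ is finite. If she opens with $x$, she gains
$\Delta(x,y)$ and then faces tit-for-tat starting at $x$, against which she
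may continue with any finite sequence. Hence
\begin{equation}
V(y)\geq\pi(x,y)-\pi(y,x)+V(x)\quad\mbox{for all }x,y\in X.  \label{bellman}
\end{equation}
In terms of the function
\begin{equation*}
P(x,y)=\pi(x,y)-V(y),
\end{equation*}
this reads $P(y,x)\geq P(x,y)$. Since $x$ and $y$ can be interchanged, $P$ is
symmetric. Now~(\ref{P1}) holds because $V(z)$ cancels, and~(\ref{P2})
follows from~(\ref{P1}) by symmetry. So $P$ is an exact potential.

The converse is the tit-for-tat case of Proposition~\ref{sufficient}, which
we prove next.\hfill $\Box$

\bigskip

As DOS showed in their Proposition~1, the converse extends to all imitation
rules. Covering them takes only one more sentence.

\begin{prop}
\label{sufficient} In a symmetric two-player exact potential game with
bounded relative payoffs, every rule satisfying Definition~\ref{imitation} is
essentially unbeatable.
\end{prop}

\noindent \textsc{Proof. } Let $P$ be a potential, and move from $(y,y)$ to
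$(x,y)$ to $(x,x)$. By~(\ref{P1}) and~(\ref{P2}), respectively,
\begin{align*}
\pi(x,y)-\pi(y,y) &= P(x,y)-P(y,y), \\
\pi(x,x)-\pi(y,x) &= P(x,x)-P(x,y).
\end{align*}
Adding gives $\Delta(x,y)=f(x)-f(y)$, where $f(x)=P(x,x)-\pi(x,x)$. Thus
$\Delta(x_t,y_t)=f(y_{t+1})-f(y_t)$ whenever the imitator copies. Whenever he
stays put, $\Delta(x_t,y_t)\leq 0=f(y_{t+1})-f(y_t)$. Summing over $t$,
\begin{equation}
\sum_{t=0}^{T}\Delta(x_t,y_t)\leq f(y_{T+1})-f(y_0)=\Delta(y_{T+1},y_0),
\label{telescope}
\end{equation}
which implies~(\ref{unbeatable}).\hfill $\Box$

\bigskip

This completes the proof of the theorem. The same lines also determine the
opponent's best lead $V(y)\in[0,\infty]$ in every symmetric two-player game.

\begin{cor}
\label{value} Let $(X,\pi)$ be a symmetric two-player game, with $\Delta$ not
necessarily bounded. If it has an exact potential, then
$V(y)=\sup_x\Delta(x,y)$ for every $y\in X$. Otherwise $V(y)=\infty$ for
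every $y\in X$.
\end{cor}

\noindent \textsc{Proof. } The derivation of~(\ref{telescope}) does not use
boundedness, and for tit-for-tat it gives an equality. So in a potential game
the lead is exactly $\Delta(x_T,y_0)$, which proves the first claim.
Inequality~(\ref{bellman}) holds in any game, with $V$ taking values in
$[0,\infty]$. If $V$ is finite at one action $y$, it is therefore finite at
every action $x$, and the proof of Theorem~\ref{main} produces a
potential.\hfill $\Box$

\bigskip

Unbounded exploitation in games without a potential is already implicit in
the cycle argument of DOS, and is mentioned by Ueda (2022).

\section{Discussion\label{discussion}}

The proof explains where the potential comes from. When relative payoffs are
bounded and tit-for-tat is essentially unbeatable, the payoff splits as
$\pi(x,y)=P(x,y)+V(y)$. The first term is common to the two players. The
second, which a player cannot influence, is the best lead available against
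tit-for-tat started at the other player's action.

The proof also shows what is special about tit-for-tat. It copies
unconditionally, so~(\ref{bellman}) is available for both orderings of every
pair of actions, and this is what forces symmetry. For a rule that copies
only after being beaten, the same reasoning gives~(\ref{bellman}) only for
pairs with $\Delta(x,y)>0$, and the two actions can no longer be
interchanged. This agrees with an example of DOS in which such a rule is
essentially unbeatable although the game has no exact potential.

\end{document}
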